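# On the optimal cost of particle smoothing in general state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward filtering backward smoothing (FFBSm) algorithm with $N$ particles costs $N^2$ per time step, and many methods aim at its accuracy for a linear cost. We study this goal for all algorithms that access the model by simulation and pointwise evaluation, in the worst case over models and observation records. For these algorithms the goal is unattainable. There are finite-state models of horizon $O(\log N)$ on which bootstrap FFBSm has mean squared error $O(1/N)$, while any algorithm needs order $N^2/\log N$ queries to do as well.

More generally, let the transition density with respect to a probability measure lie between $\sigma_-\le1/2$ and $\sigma_+\ge5$, and put $\Lambda=\min\{\sigma_+/\sigma_-,\sqrt{N\sigma_+},N\}$. For large $\Lambda$ and horizons at least logarithmic in $N$, matching FFBSm costs $N\Lambda$ per step, up to a factor $\log^2N$. Accept-reject backward simulation with early stopping attains this cost. If the likelihood of the present and future observations varies by a bounded factor with the state, and $N$ is large, a modified sampler costs only $N\sqrt{\sigma_+}$ per step. This order is optimal when the bound on that factor is at least 6, $\sigma_+$ is large, $\sigma_-\le1/\sqrt{\sigma_+}$ and the horizon is at least $\sqrt{\sigma_+}$.

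## 1. Introduction

Let $\{X_t\}_{0\le t\le T}$ be a Markov chain on a Polish space $\mathsf X$, with initial distribution $\chi$ and transition kernels $Q_t$. The chain is seen only through conditionally independent observations. We fix the observed values and write $g_t(x)$ for the likelihood of the $t$-th observation when $X_t=x$. Smoothing is the computation of the posterior distribution $\Pi$ of $X_{0:T}$, or of its marginals $\phi_{s|T}$.

A particle filter with $N$ particles costs $N$ per time step, but its ancestral lines coalesce and approximate $\phi_{s|T}$ poorly when $s\ll T$. The forward filtering backward smoothing (FFBSm) algorithm of Hürzeler and Künsch (1998) and Doucet, Godsill and Andrieu (2000) corrects this by reweighting the particles. Its sampling version, FFBSi, is due to Godsill, Doucet and West (2004). Both evaluate the transition density at $N^2$ pairs of particles per step.

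Douc, Garivier, Moulines and Olsson (2009, 2011) established deviation inequalities and a central limit theorem for these algorithms. Bounds for additive functionals were given by Del Moral, Doucet and Singh (2010) and Dubarry and Le Corff (2013). Douc et al. also sought a cost linear in $N$ for general models, and proposed to draw the backward indices by accept-reject. If the transition density lies between $\sigma_-$ and $\sigma_+$, each draw takes at most $\sigma_+/\sigma_-$ proposals on average.

Other linear-cost smoothers followed, including those of Fearnhead, Wyncoll and Tawn (2010), Bunch and Godsill (2013) and Olsson and Westerborn (2017). Dau and Chopin (2023) showed that accept-reject can have infinite expected running time. They analysed the early stopping proposed by Taghavi et al. (2013), and proved that Metropolis backward moves are stable at a deterministic linear cost. The constants in these guarantees depend on the model, typically through $\sigma_+/\sigma_-$, and can exceed $N$. They leave open whether a smoother can have both the cost of the filter and the accuracy of FFBSm. Lower bounds exist for restricted classes of forward particle methods (Golowich et al., 2026), but we know of none that addresses this question.

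We answer it for *black-box smoothers*: arbitrary adaptive randomized algorithms that may simulate the transitions and evaluate the densities anywhere. Such an algorithm need not run a particle filter or reproduce the law of FFBSi. We only ask that it *match* bootstrap FFBSm, meaning that its mean squared error for each marginal is at most a constant times the sum of $1/N$ and the error of FFBSm.

1. **The quadratic cost cannot be removed** (Theorem 9). For large $N$ and each budget $M\ge N$, there are models of horizon $O(\log N)$ on which FFBSm has mean squared error at most $36/N$ at time 0, while every black-box smoother of cost $M$ has worst-case error at least $cN/(M\log N)$. At linear cost, the error is thus at least of order $1/\log^2N$.

2. **Accept-reject with early stopping is optimal up to logarithms** (Theorems 1 and 10). It matches FFBSm at a cost per step of order
$$N\min\{\sigma_+/\sigma_-,\ \sqrt{N\sigma_+},\ N\}.$$
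Suppose that $\sigma_-\le1/2$, $\sigma_+\ge5$, the minimum is large and $T\ge2+\log_2N$. Then no black-box smoother improves on this in the worst case by more than a factor of order $\log^2N$. The factor is a constant when the minimum is at most $\sqrt N$.

3. **For stable filters the optimal cost is a square root** (Theorems 3, 4 and 11). Suppose that the likelihood of the present and future observations varies with the state by at most a factor $R$. Then more forward particles and fewer backward draws match FFBSm at a cost of order $N\min\{\sqrt{\sigma_+},T+1\}$ per step, with constants depending only on $R$. This holds for $N\ge(T+1)^2$, and uniformly in $T$ for large $N$ when $\sigma_->0$. The order is optimal when $R\ge6$ and the minimum is large and at most $1/\sigma_-$.

The lower bounds are worst-case over models and observation records. They do not cover methods that use the geometry of a known kernel, such as those of Klaas et al. (2006). They show that some such knowledge is needed to go further.

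Several ingredients have precedents. Backward sampling at selected times only was proposed by Mastrototaro, Olsson and Alenlöv (2024); what we add is the allocation of effort that gives the square root, and its optimality. The change of measure in Section 4 is the one behind particle Markov chain Monte Carlo (Andrieu, Doucet and Holenstein, 2010). The lower bounds use Le Cam's two-point method (Tsybakov, 2009), and Lemma 13 is in the spirit of lower bounds for clustering by pairwise queries (Mazumdar and Saha, 2017).

Section 2 describes the algorithms and the cost model. Sections 3 to 5 contain the upper bounds. Section 6 constructs the hard models, and Section 7 deduces the lower bounds. Two auxiliary lemmas are in the appendix.

**Notations and definitions.** Throughout, $Q_t(x,\cdot)$ has a density $q_t(x,\cdot)$ with respect to a *probability* measure $\nu$. The functions $g_t$ are bounded and nonnegative, and
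$$\Pi(dx_{0:T})\propto\chi(dx_0)g_0(x_0)\prod_{t=1}^TQ_t(x_{t-1},dx_t)g_t(x_t)$$
has a positive normalizing constant. A *model* consists of these objects together with test functions $h_0,\dots,h_T:\mathsf X\to[-1,1]$. The quantities to be estimated are $\phi_{s|T}(h_s)$, $0\le s\le T$. We write $\log_2^+=\max(\log_2,0)$, and $\sigma_+/0=\infty$.

## 2. Algorithms

The bootstrap filter with $n$ particles draws $\xi_0^1,\dots,\xi_0^n$ independently from $\chi$. Its normalized weights are $\omega_t^j\propto g_t(\xi_t^j)$; if all the likelihoods vanish, we set $\omega_t^j=1/n$. Let $\mathcal F_t$ be its history up to time $t$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{t-1}$, the pairs $(I_t^j,\xi_t^j)$ are i.i.d., where $I_t^j\sim\omega_{t-1}$ and $\xi_t^j\sim Q_t(\xi_{t-1}^{I_t^j},\cdot)$. Define
$$p_t(x)=\sum_k\omega_{t-1}^kq_t(\xi_{t-1}^k,x),\qquad B_t(j,k)=\frac{\omega_{t-1}^kq_t(\xi_{t-1}^k,\xi_t^j)}{p_t(\xi_t^j)}.$$
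The product form of the joint density gives the following well-known fact.

**(F)** Given all the particle positions, the ancestors $I_t^j$ are independent, with laws $B_t(j,\cdot)$.

### 2.1. Forward filtering backward smoothing

FFBSm takes $n=N$ and computes the row vectors $\omega_{s|T}=\omega_TB_T\cdots B_{s+1}$. Its estimate and its mean squared error are
$$\hat\phi_{s|T}(h_s)=\sum_j\omega_{s|T}^jh_s(\xi_s^j),\qquad e_s^N=\mathbb E\big(\hat\phi_{s|T}(h_s)-\phi_{s|T}(h_s)\big)^2.$$

### 2.2. Forward filtering backward simulation

FFBSi also takes $n=N$. It draws $N$ conditionally independent index paths, with $J_T\sim\omega_T$ and $J_{t-1}\sim B_t(J_t,\cdot)$, and averages $h_s(\xi_s^{J_s})$ over them.

When $q_t\le\sigma_+$, we implement the draws as follows. Suppose that $N_j$ paths have $J_t=j$. Propose $k\sim\omega_{t-1}$ and accept it with probability $q_t(\xi_{t-1}^k,\xi_t^j)/\sigma_+$. Repeat until $N_j$ indices have been accepted or $n$ proposals have been made. If indices are still missing, compute the row $B_t(j,\cdot)$ once and draw them from it.

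Given the pattern of acceptances, the accepted indices are i.i.d. with law $B_t(j,\cdot)$, so the procedure is exact. Its conditional mean number of density evaluations at time $t$ is at most
$$2\sum_j\min\Big\{n,\ \frac{N_j\sigma_+}{p_t(\xi_t^j)}\Big\}.\tag{1}$$

### 2.3. Intermittent backward simulation

Fix an integer $r\ge1$ and call its multiples in $\{1,\dots,T\}$ *refresh times*. The intermittent sampler runs the filter with $n=rN$ particles and draws only $N$ paths. At a refresh time it draws $J_{t-1}\sim B_t(J_t,\cdot)$ by the procedure above. At any other time it sets $J_{t-1}=I_t^{J_t}$. The estimate is again the average of $h_s(\xi_s^{J_s})$.

### 2.4. Black-box smoothers

A *black-box smoother* knows $\mathsf X$, $\nu$, $T$, $N$ and the constants in the assumptions below. It learns about the model through *queries*. A query is one of the following:

- a draw from $\chi$, or from $Q_t(x,\cdot)$;
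- an evaluation of $q_t(x,x')$, $g_t(x)$ or $h_t(x)$.

The times and points are arbitrary and may be chosen adaptively. All other computation and randomness are free. The *cost* is the expected number of queries. For the samplers above, alias tables make the arithmetic of the same order as our bounds on the cost.

A smoother with outputs $\tilde\phi_0,\dots,\tilde\phi_T$ is *$C$-accurate* on a class of models if, for every model in the class,
$$\mathbb E\big(\tilde\phi_s-\phi_{s|T}(h_s)\big)^2\le C\,(e_s^N+1/N),\qquad0\le s\le T.$$

## 3. The cost of backward simulation

**A1.** $\sigma_-\le q_t\le\sigma_+$ for all $t$, where $0\le\sigma_-\le1\le\sigma_+<\infty$.

The value $\sigma_-=0$ is allowed, so A1 does not imply mixing. Put
$$\Lambda=\min\{\sigma_+/\sigma_-,\ \sqrt{N\sigma_+},\ N\}.$$

**Theorem 1.** *Under A1, FFBSi as implemented in Section 2.2 is 1-accurate and has cost at most $5(T+1)N\Lambda$.*

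*Proof.* Given $\mathcal F_T$, the estimate has mean $\hat\phi_{s|T}(h_s)$ and variance at most $1/N$. This proves the accuracy.

The forward pass and the test functions take $3N(T+1)$ queries. Since $\sum_jN_j=N$ and $p_t\ge\sigma_-$, the sum in (1) is at most $N^2$ and at most $N\sigma_+/\sigma_-$. By $\min(a,b)\le\sqrt{ab}$ and the Cauchy–Schwarz inequality, it is also at most
$$N\Big(\sum_j\frac{\sigma_+}{p_t(\xi_t^j)}\Big)^{1/2}.$$
Given $\mathcal F_{t-1}$, each $\xi_t^j$ has density $p_t$. Hence
$$\mathbb E\big[\sigma_+/p_t(\xi_t^j)\mid\mathcal F_{t-1}\big]=\sigma_+\nu(p_t>0)\le\sigma_+.\tag{2}$$
By Jensen's inequality, the expectation of (1) is at most $2N\Lambda$. ∎

## 4. A square-root cost for stable filters

Let $\beta_T=g_T$ and $\beta_t=g_t\,Q_{t+1}\beta_{t+1}$. Thus $\beta_t(x)$ is the likelihood of the observations from time $t$ on, given $X_t=x$.

**A2.** $0<\beta_t(x)\le R\,\beta_t(x')$ for all $t,x,x'$.

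If $\sigma_->0$ and the likelihoods are bounded away from zero, A2 holds with $R=(\sigma_+/\sigma_-)\max_t(\sup g_t/\inf g_t)$. Of interest here is the case where $R$ is much smaller than $\sigma_+$. We write $C_R$ for constants depending only on $R$.

Under $\Pi$, the states form a Markov chain with kernels $P_t(x,dx')=Q_t(x,dx')\beta_t(x')/Q_t\beta_t(x)$. Put $P_{t,u}=P_{t+1}\cdots P_u$. Fix $s$, let $h=h_s-\phi_{s|T}(h_s)$, and define
$$m_t(x)=\Pi\big(h(X_s)\mid X_t=x\big),\qquad V_t=\phi_{t|T}(m_t^2),\qquad G=\sum_{t=0}^TV_t.$$
For $t\le s$ we use the version $m_t=P_{t,s}h$.

Attach values to the particles by $v_t^j=m_t(\xi_t^j)$ for $t\le s$. For $t>s$, put
$$v_t^j=\begin{cases}\sum_kB_t(j,k)v_{t-1}^k&\text{at a refresh time},\\ v_{t-1}^{I_t^j}&\text{otherwise}.\end{cases}$$
All these values lie in one interval of length 2 that contains 0. The variable $\mu=\sum_j\omega_T^jv_T^j$ is the conditional mean error of the intermittent sampler given $\mathcal F_T$. For $r=1$ it is the error of FFBSm.

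**Proposition 2.** *Assume A1, A2 and $n\ge(T+1)^2$. For every $r\ge1$,*
$$\mathbb E\mu^2\le C_R\frac{T+1}n,\qquad\frac Gn\le C_R\Big(\mathbb E\mu^2+\frac1n\Big),\tag{3}$$
$$\mathbb E\mu^2\le C_R\Big(\frac{rG+1}n+\frac{\sigma_+(T+1)^2}{n^2}\Big).\tag{4}$$
*The last term of (4) can be omitted if there is no refresh time.*

*Proof.* **Change of measure.** Put
$$\bar\beta_t^j=\frac{\beta_t(\xi_t^j)}{\mathbb E[\beta_t(\xi_t^1)\mid\mathcal F_{t-1}]},\qquad d_t=\frac1n\sum_j\bar\beta_t^j.$$
Both lie in $[1/R,R]$. Let $\mathbb P^*$ have density $\prod_{t=0}^Td_t$ with respect to $\mathbb P$. By Lemma 12 it suffices to prove (3) and (4) with $\mathbb E^*$ in place of $\mathbb E$.

Consider variables $Z^j=z(I_t^j,\xi_t^j)$, where $z$ is a bounded $\mathcal F_{t-1}$-measurable function. Write
$$\langle Z\rangle_t=\frac{\sum_j\bar\beta_t^jZ^j}{\sum_j\bar\beta_t^j},\qquad[Z]_t=\mathbb E[\bar\beta_t^1Z^1\mid\mathcal F_{t-1}].$$
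Under $\mathbb P$ and given $\mathcal F_{t-1}$, the variable
$$\Delta=d_t(\langle Z\rangle_t-[Z]_t)=\frac1n\sum_j\bar\beta_t^j(Z^j-[Z]_t)$$
is an average of centred i.i.d. terms. Under $\mathbb P^*$, therefore, $\langle Z\rangle_t$ has conditional mean $[Z]_t$ and conditional variance $\mathbb E[\Delta^2/d_t\mid\mathcal F_{t-1}]$. It follows that
$$\frac{[Z^2]_t-[Z]_t^2}{R^2n}\le\operatorname{Var}^*(\langle Z\rangle_t\mid\mathcal F_{t-1})\le\frac{R^2([Z^2]_t-[Z]_t^2)}n.\tag{5}$$

**Martingales.** Let $u\ge s$ and let $F$ be bounded. Define
$$Z_t^j=\begin{cases}P_{t,s}(h\,P_{s,u}F)(\xi_t^j),&t\le s,\\P_{t,u}F(\xi_t^j)\,v_t^j,&s\le t\le u.\end{cases}\tag{6}$$
The identity $g_{t-1}Q_t(\beta_t\psi)=\beta_{t-1}P_t\psi$ gives $[Z_t]_t=\langle Z_{t-1}\rangle_{t-1}$. This also holds at a refresh time, where $v_t^j$ is the conditional expectation of $v_{t-1}^{I_t^j}$ given $\mathcal F_{t-1}$ and $\xi_t^j$. So $\langle Z_t\rangle_t$ is a $\mathbb P^*$-martingale started, at time $-1$, from $\Pi\{h(X_s)F(X_u)\}$. The same is true with $h$ and $v$ replaced by 1.

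Take $F=1$ and $u=T$. Then $\mu_t=\langle v_t\rangle_t$ is a martingale with $\mu_{-1}=0$ and $\mu_T=\mu$. By (5), $\mathbb E^*\mu_t^2\le R^2(T+1)/n$, which is the first bound in (3). With $a_t=\mathbb E^*[v_t^2]_t$, (5) then gives
$$\frac1{R^2n}\sum_ta_t-\frac1n\le\mathbb E^*\mu^2\le\frac{R^2}n\sum_ta_t.\tag{7}$$

We have $\mathbb E^*[m_t(\xi_t)^2]_t=V_t$ for all $t$, so $a_t=V_t$ for $t\le s$. For $t>s$, (6) with $u=t$ and $F=m_t$ gives $\mathbb E^*[v_tm_t(\xi_t)]_t=V_t$. Therefore
$$a_t=V_t+\mathbb E^*\big[(v_t-m_t(\xi_t))^2\big]_t\ge V_t.\tag{8}$$
Together with (7), this proves the second bound in (3).

**Refresh times.** Let $u>s$ be a refresh time. For $t<u$, the kernel $P_{t,u}$ has a density $f_{t,u}\le R\sigma_+$, because $P_u$ does. Let $f$ be the density of $\phi_{u|T}$, and put
$$\hat f(x)=\langle f_{u-1,u}(\xi_{u-1},x)\rangle_{u-1},\qquad\hat k(x)=\langle f_{u-1,u}(\xi_{u-1},x)\,v_{u-1}\rangle_{u-1}.$$
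Then $v_u^j=\hat k(\xi_u^j)/\hat f(\xi_u^j)$, and $[F(\xi_u)]_u=\int F\hat f\,d\nu$ for bounded $F$.

For $\nu$-almost every $x$, the variables $\hat f(x)$ and $\hat k(x)$ are terminal values of martingales of the form (6), with means $f(x)$ and $k(x)=f(x)m_u(x)$. In both cases $|Z_t^j|\le2f_{t,u}(\xi_t^j,x)$, so that
$$\mathbb E^*[Z_t^2]_t\le4R\sigma_+\,\mathbb E^*[f_{t,u}(\xi_t,x)]_t=4R\sigma_+f(x).$$
By (5), both variances are at most $4R^3\sigma_+(T+1)f(x)/n$.

Where $\hat f>0$, let $e=\hat k/\hat f-m_u$, so that $|e|\le2$. We have $\hat fe=(\hat k-k)-m_u(\hat f-f)$ and $fe=\hat fe-(\hat f-f)e$. Multiplying these identities gives
$$\hat fe^2\le\big(|\hat k-k|+4|\hat f-f|\big)^2/f$$
where $f>0$. Where $f=0$, we have $\hat f=0$ almost surely. Integrating and using (8),
$$a_u\le V_u+100R^3\sigma_+(T+1)/n.$$

If $t>s$ is not a refresh time, then $[v_t^2]_t=\langle v_{t-1}^2\rangle_{t-1}$, and so $a_t=a_{t-1}$. The value at time $s$ or at a refresh time is thus used for at most $r$ consecutive times. Hence $\sum_ta_t\le rG+100R^3\sigma_+(T+1)^2/n$, and (7) gives (4). ∎

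Put $\Lambda_*=\min\{\sqrt{\sigma_+},\,T+1\}$.

**Theorem 3.** *Assume A1, A2 and $N\ge(T+1)^2$. The intermittent sampler with $r=\lceil\Lambda_*\rceil$ is $C_R$-accurate and has cost at most $C_R(T+1)N\Lambda_*$.*

*Proof.* If there is a refresh time, then $r^2\ge\sigma_+$. So (4), with $n=rN$, gives $\mathbb E\mu^2\le C_R(G+1)/N$. Sampling $N$ paths adds at most $1/N$ to the error. Applying (3) to FFBSm gives $G/N\le C_R(e_s^N+1/N)$, which proves the accuracy.

The forward pass and the test functions cost at most $3rN(T+1)$. Let $t$ be a refresh time and put $z=2\min\{n,\sigma_+/p_t\}$. By (F), a single intermittent path has transition matrices $B_T,\dots,B_1$ given the positions. By (1), the mean cost at time $t$ is therefore at most
$$N\,\mathbb E\sum_j\omega_{t|T}^jz(\xi_t^j),\tag{9}$$
where $\omega_{t|T}$ denotes the FFBSm weights with $n$ particles.

Apply the martingale argument above from time $t$ on, with $r=1$ and $v_t=z(\xi_t)$. It shows that the sum in (9) has $\mathbb P^*$-mean $\mathbb E^*[z(\xi_t)]_t$, which is at most $2R\sigma_+$ by (2). The sum lies in $[0,2n]$, so Lemma 12 bounds (9) by $C_RN\sigma_+$. There are at most $T/r$ refresh times, and the result follows. ∎

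## 5. A time-uniform bound

Under strong mixing, the number of particles need not depend on the horizon.

**Theorem 4.** *Assume A2, and A1 with $\sigma_->0$. There is $N_1$, depending only on $\sigma_-$ and $\sigma_+$, such that the conclusions of Theorem 3 hold for all $N\ge N_1$ and all $T$.*

*Proof.* Put $\kappa=\sigma_+/\sigma_-$, $\varrho=1-1/\kappa$, $r=\lceil\sqrt{\sigma_+}\rceil$ and $n=rN$. Let $\tau=\lceil\kappa\log n\rceil$ and $H=2r\tau$, so that $\varrho^\tau\le1/n$. Choose $N_1\ge2$ such that $N\ge(2H+1)^2$ for all $N\ge N_1$. By Theorem 3 we may assume that $T+1>\sqrt N$, and then $r=\lceil\Lambda_*\rceil$.

Fix $s$, and let $t_0=\max(0,s-H)$ and $t_1=\min(T,s+H)$. Given $\mathcal F_{t_0-1}$, the particles on $[t_0,t_1]$ form the bootstrap filter of a *window model*. Its initial law is $p_{t_0}\nu$, or $\chi$ if $t_0=0$, and its last likelihood is $\beta_{t_1}$. It has the same functions $\beta_t$ and kernels $P_t$ as the full model. Proposition 2 applies to it, since the proof used only the spacing of the refresh times. We compare the two models, for both the intermittent sampler and FFBSm.

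First, $B_t(j,k)\ge\omega_{t-1}^k/\kappa$. As in Douc et al. (2009), each refresh therefore shrinks the range of the values $v_t^j$ by a factor $\varrho$. Their convex hull never grows after time $s$. Hence the conditional mean estimates in the two models differ by at most $2/n$.

Second, $P_t(x,\cdot)\ge\kappa^{-1}\beta_t\nu/\nu(\beta_t)$, so $P_t$ contracts total variation by $\varrho$. The two posterior laws of $X_{\max(0,s-\tau):t_1}$ are thus within $1/n$, and the two targets differ by at most $2/n$. Moreover,
$$V_t=\inf_c\Pi\{(h_s(X_s)-c)^2\}-\inf_F\Pi\{(h_s(X_s)-F(X_t))^2\},$$
where $c$ and $F$ take values in $[-1,1]$. So the two values of $V_t$ differ by $O(1/n)$ for $t\ge s-\tau$. For $t<s-\tau$, both are at most $1/n^2$.

The quantity $G$ of the window model is therefore within $O(1)$ of the deterministic number $\sum_{t=t_0}^{t_1}V_t$. Applying (3) and (4) conditionally on $\mathcal F_{t_0-1}$ proves the accuracy, as in Theorem 3.

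For the cost, condition on $\mathcal F_{t-1}$ and use the window $[t,\min(T,t+H)]$. This changes the sum in (9) by at most $2n\varrho^H\le2$, so the bound $C_RN\sigma_+$ still holds. ∎

## 6. A family of hard models

In the models below, the initial state contains a hidden bit that is passed on to its descendants. The test function is weakly correlated with the bit, and the observations favour one of its values. Reading the bit of one initial state takes about $K$ queries, whether through the likelihood or through the transition density. FFBSm reads the bits of all its particles at once, by comparing every pair.

### 6.1. Construction

The parameters are integers $K\ge2$ and $L\ge1$, rationals $\upsilon\in(0,1]$ and $\varepsilon\in(0,1/2]$, numbers $\sigma>0$ and $\sigma_-\ge0$, and rational probability vectors $\pi_t^\pm$ on $\{0,1,2\}$ for $1\le t\le L$. Put
$$\lambda=\frac{\sigma\upsilon}{2K},\qquad\rho=\sigma_-\upsilon.$$
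We require $\lambda+\rho\le1$, with equality if $\upsilon=1$.

The *base model* has horizon $L$. Its states are lists of attributes, with reference laws $\nu_t$.

- At time 0, the attributes are a uniform *bit* $b\in\{\pm1\}$, a uniform *exit label* $o\in\{1,\dots,K\}$, and a sign $\zeta$ of mean $\varepsilon$. They are independent, and $\chi=\nu_0$.
- At time $t\ge1$, they are a flag $z\sim\mathrm{Bernoulli}(\upsilon)$, a uniform bit $b$, and uniform *entry* and *exit* labels $i,o\in\{1,\dots,K\}$, all independent. There is also a *mark* $w$, with conditional law $\pi_t^b$.

With primes denoting the attributes of the new state, the transition density with respect to $\nu_t$ is
$$q_t=\sigma\,\mathbf 1\{z'=1,\ i'=o,\ b'=b\}+\sigma_-\mathbf 1\{z'=1\}+\frac{1-\lambda-\rho}{1-\upsilon}\mathbf 1\{z'=0\}.\tag{10}$$
The last term is absent if $\upsilon=1$. The three terms describe three *branches*, of probabilities $\lambda$, $\rho$ and $1-\lambda-\rho$. In the first branch the new state *inherits* the bit and the label. In the other two, its bit and entry label are drawn afresh.

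The likelihoods are $g_0=1$ and $g_t=zw$ for $t\ge1$. The test functions are $h_t=0$ for $t\ge1$ and $h_0=\theta b\zeta$, where $\theta\in\{\pm1\}$ is an unknown sign. Thus
$$\phi_{0|L}(h_0)=\theta\varepsilon\,\phi_{0|L}(b).\tag{11}$$

We now hide the attributes. Let $\mathsf X=\{1,\dots,S\}$, with $\chi=\nu$ uniform, where $S$ is a multiple of the denominators of all the $\nu_t$. A *relabelling* assigns attributes to the points of $\mathsf X$ at each time $t$, in the exact proportions $\nu_t$. Composing $q_t$, $g_t$ and $h_t$ with these assignments defines a model on $\mathsf X$. Its targets and its FFBSm errors are those of the base model. Below, *average* refers to a uniform choice of $\theta$ and of the relabelling.

### 6.2. Information carried by the queries

Write $\pi_t^\pm=\bar\pi_t(1\pm D_t)$, and put $\alpha_t=\sum_w\bar\pi_t(w)D_t(w)^2$.

**Proposition 5.** *Suppose that*
$$\lambda\max_t\alpha_t\le1/K,\qquad\phi_{0|L}(b)\ge1/4.\tag{12}$$
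*For $S$ large enough, every black-box smoother of average cost at most $K/(1000\varepsilon^2)$ has average mean squared error at least $\varepsilon^2/112$ at time 0.*

*Proof.* First consider a smoother that makes at most $M=\lfloor K/(224\varepsilon^2)\rfloor$ queries.

**An ideal experiment.** Call a pair $(t,x)$ *seen* once it has occurred in a query or an answer. At most $2M$ pairs are ever seen. Condition on the past and on the attributes of the seen pairs.

If the smoother names an unseen pair, its attributes are drawn without replacement, so their law is within $O(M/S)$ of $\nu_t$ in total variation. If the smoother asks for a draw, the attributes of the answer have exactly the law given by the base model. The answer has already been seen with probability $O(M/S)$. Otherwise, by symmetry, it is uniform on the unseen points, independently of its attributes. The implied constants depend only on the base model.

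Outside an event of probability $O(M^2/S)$, the smoother could therefore generate the names of the points itself. We may assume that each new state is drawn independently from $\nu_t$, or from the transition out of an existing state.

A state that inherits joins the *family* of its parent. It shares the parent's bit, and its entry label is the same random variable as the parent's exit label. Any other state founds a new family, with an independent bit. Distinct label variables are i.i.d. uniform, and each belongs to one family.

We give the smoother the following information.

- When a state is created, we reveal its branch, flag and mark. At time 0 we reveal its value of $h_0$.
- When a density is queried, we reveal whether the two labels in (10) are equal. If they are distinct variables with equal values, we also reveal the bits of both families.

This determines the answer to every query. Call its record, together with the smoother's own randomness, the *transcript*.

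**The likelihood ratio.** Let $\mathcal I$ be the set of families founded at time 0. For $i\in\mathcal I$, let $b_i$ be the bit and $y_i$ the founder's value of $h_0$. Given $b_i$, the value $y_i$ has probability $(1+\theta\varepsilon b_iy_i)/2$. Use this formula also for $\theta=0$, and let $\mathbf P_\theta$ be the resulting law of the transcript.

Labels and branches are independent of the bits. The probability of a transcript is therefore a factor free of $\theta$, multiplied by
$$\prod_{i\in\mathcal I}\ \sum_{b=\pm1}(1+\theta\varepsilon by_i)\,\ell_i(b).$$
Here $\ell_i(b)$ is the likelihood of the marks of family $i$, times the indicator that $b$ agrees with any revealed value. Hence
$$\frac{d\mathbf P_\theta}{d\mathbf P_0}=\prod_{i\in\mathcal I}(1+\theta\varepsilon y_i\bar b_i),\qquad\bar b_i=\frac{\ell_i(1)-\ell_i(-1)}{\ell_i(1)+\ell_i(-1)},$$
and $\bar b_i$ is the posterior mean of $b_i$ under $\mathbf P_0$. By Pinsker's inequality,
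$$\|\mathbf P_1-\mathbf P_{-1}\|_{\rm TV}^2\le\sum_{\theta=\pm1}\mathrm{KL}(\mathbf P_0\|\mathbf P_\theta)=-\mathbf E_0\sum_i\log(1-\varepsilon^2\bar b_i^2)\le\frac43\varepsilon^2\,\mathbf E_0\sum_i\bar b_i^2.\tag{13}$$

**The posterior means.** Each $\bar b_i$ starts at zero and changes only when a mark or the bit of its family is revealed. Given the current value $\bar b$, a mark $w$ has probability $\bar\pi_t(w)(1+\bar bD_t(w))$ and changes the value to $(\bar b+D_t(w))/(1+\bar bD_t(w))$. For $|\bar b|<1$, the mean increase of $\bar b^2$ is
$$\sum_w\bar\pi_t(w)D_t(w)^2\frac{(1-\bar b^2)^2}{1+\bar bD_t(w)}\le\alpha_t(1-|\bar b|)(1+|\bar b|)^2\le2\alpha_t.$$
For $|\bar b|=1$ there is no change. A query adds a mark to a family in $\mathcal I$ with probability at most $\lambda$, independently of the bits. By (12), marks contribute at most $2M/K$ to $\mathbf E_0\sum_i\bar b_i^2$.

Revealing a bit contributes at most 1, once for each family. By Lemma 13, the mean number of families whose bit is revealed is at most $8M/K$. So $\mathbf E_0\sum_i\bar b_i^2\le10M/K$, and (13) gives $\|\mathbf P_1-\mathbf P_{-1}\|_{\rm TV}\le1/4$. In the ideal experiment, the event $\theta\tilde\phi_0\le0$ thus has average probability at least $3/8$.

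**Conclusion.** A smoother of average cost at most $K/(1000\varepsilon^2)$ exceeds $M$ queries with probability at most $0.224$. Truncate it at $M$ queries, and take $S$ so large that the passage to the ideal experiment fails with probability at most $0.005$. The original smoother then has $\theta\tilde\phi_0\le0$ with probability at least $0.146>1/7$. On this event its error is at least $\varepsilon/4$, by (11) and (12). ∎

### 6.3. The error of FFBSm

Run the bootstrap filter with $N$ particles on the base model. Let $\mathcal H$ be generated by the bits, flags and marks of all particles. Let $W_t^\pm$ be the sum of $g_t$ over the particles at time $t$ with bit $\pm1$, and put
$$f_t^\pm=\frac{W_t^\pm}{W_t^++W_t^-},\qquad u_t=\mathbb E\Big[\sum_j(\omega_{t|L}^j)^2\,\Big|\,\mathcal H\Big].$$
The signs $\zeta$ are independent of all other variables, so
$$e_0^N\le\mathbb Eu_0+\varepsilon^2\,\mathbb E\big(\hat\phi_{0|L}(b)-\phi_{0|L}(b)\big)^2.\tag{14}$$
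We show that the backward pass spreads the weights over a fixed fraction of the particles within logarithmically many steps. Let $\bar w_t^\pm$ be the mean of $\pi_t^\pm$.

**Proposition 6.** *Let $\ell$ be an integer with $1\le\ell\le\min(L,2+\log_2N)$, and let $N\lambda\ge\max(160K,\sqrt N)$. Suppose that $1\le\bar w_t^-\le\bar w_t^+$ for $1\le t<\ell$, and that $\prod_{1\le t<\ell}\bar w_t^+/\bar w_t^-\le3$. If $N$ exceeds a universal constant, there is an event $\mathcal G\in\mathcal H\cap\mathcal F_{\ell-1}$, of probability at least $1-1/N$, on which $f_t^\pm\ge1/7$ for $t<\ell$ and*
$$Ku_\ell\le2^{\ell-1}\quad\Longrightarrow\quad u_0\le32/N.$$

*Proof.* Put $\eta=1/(4\ell)$. Let $\mathcal G$ be the event that, for all $t<\ell$, both $W_t^+$ and $W_t^-$ are within a factor $1\pm\eta$ of their conditional means given $\mathcal F_{t-1}$. These means are $N/2$ at time 0, and $N\bar w_t^\pm(\lambda f_{t-1}^\pm+\rho/2)$ afterwards.

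Until the first violation, the ratio of the two sums, in either order, is at most $3((1+\eta)/(1-\eta))^\ell\le6$. So $f_t^\pm\ge1/7$, and the means are at least $N\lambda/7$. The Chernoff bound for variables in $[0,2]$ gives
$$\mathbb P(\mathcal G^c)\le4\ell\exp(-\eta^2N\lambda/42)\le1/N$$
for large $N$. On $\mathcal G$, we have $W_0^\pm\ge3N/8$, and $W_t^\pm\ge N\lambda/10\ge16K$ for $t<\ell$.

Labels do not affect the selection of ancestors, or the bits, flags and marks. Given $\mathcal H$, the pairs (ancestor, branch) are therefore independent across particles and times. The exit labels and the fresh entry labels are i.i.d. uniform and independent of these pairs. The matrix $B_t$ depends only on $\mathcal H$, the exit labels at time $t-1$ and the entry labels at time $t$. Consequently $B_1,\dots,B_L$ are independent given $\mathcal H$.

Work on $\mathcal G$, fix $1\le t\le\ell$, and write $W=\min(W_{t-1}^+,W_{t-1}^-)$. If particle $j$ has flag 1 and bit $b$, then
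$$\mathbb P(I_t^j=k\mid\mathcal H)\propto\omega_{t-1}^k\big(\lambda\mathbf 1\{b_{t-1}^k=b\}+\rho/2\big).\tag{15}$$
If it has flag 0, this probability is $\omega_{t-1}^k$. In both cases it is at most $2/W$. For $j\ne j'$, (F) gives
$$\mathbb E\Big[\sum_kB_t(j,k)B_t(j',k)\,\Big|\,\mathcal H\Big]=\mathbb P(I_t^j=I_t^{j'}\mid\mathcal H)\le2/W.$$

Now take $j=j'$, with flag 1 and bit $b$. At time $t-1$ there are $n_b\ge W/2$ particles of positive weight with bit $b$. Let $c_j$ be the number of them whose exit label equals the entry label of $j$. By (10), $\max_kB_t(j,k)\le4/(c_j+1)$. Whichever branch produced $j$, the variable $c_j$ stochastically dominates a $\mathrm{Binomial}(n_b,1/K)$ variable. Thus $\mathbb E[1/(c_j+1)\mid\mathcal H]\le K/n_b$, and
$$\mathbb E\Big[\sum_kB_t(j,k)^2\,\Big|\,\mathcal H\Big]\le8K/W.$$
This also holds for flag 0, since then $B_t(j,\cdot)=\omega_{t-1}$.

By conditional independence, $u_{t-1}\le(8Ku_t+2)/W$. For $t\ge2$ this is at most $u_t/2+1/(8K)$. Hence $u_1\le2^{1-\ell}u_\ell+1/(4K)$. If $Ku_\ell\le2^{\ell-1}$, the step $t=1$ gives $u_0\le12\cdot8/(3N)=32/N$. ∎

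## 7. Lower bounds for all black-box smoothers

We first pass from one hard model to an arbitrary horizon $T\ge L$. Place $\lfloor(T+1)/(L+1)\rfloor$ such models end to end, each with its own sign and relabelling. Use the transition density 1 between blocks. At any remaining times, put $q_t=g_t=1$ and $h_t=0$. This *concatenation* preserves A1 and A2.

**Lemma 7.** *Let $C\ge1$ and $10^4C/N\le\varepsilon^2\le2\cdot10^4C/N$. Suppose that the base model satisfies (12) and*
$$e_0^N\le36/N+\varepsilon^2/(250C).\tag{16}$$
*For $S$ large enough, a smoother that is $C$-accurate on all the concatenations has cost at least $c(T+1)NK/(CL)$ on one of them, where $c>0$ is universal.*

*Proof.* The posterior distribution is a product over blocks. The particles at the start of a block are i.i.d. uniform, and the backward matrix at a junction has all its rows equal to the filter weights. So FFBSm has the same error at the start of each block as in the base model. By (16), the error of the smoother there is at most
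$$37C/N+\varepsilon^2/250<\varepsilon^2/112.$$

Choose the signs and relabellings independently and uniformly. Charge each query to at most one block, counting a draw at a junction as a draw from the initial law of the next block. By simulating the other blocks internally, we obtain a smoother for any single block. By Proposition 5, the average number of queries charged to that block exceeds $K/(1000\varepsilon^2)$. There are at least $(T+1)/(4L)$ blocks. ∎

### 7.1. General models

In the first choice of parameters, the bit affects the likelihood only through a rare mark at the last time. Put
$$L=1+\big\lceil\log_2^+(\Lambda^2/N)\big\rceil.\tag{17}$$
Then $L\le2+\log_2\Lambda$, and $L=1$ if $\Lambda\le\sqrt N$.

**Proposition 8.** *Let $\sigma_-\le1/2$, $\sigma_+\ge5$ and $0<c_1\le1/320$. Suppose that $\Lambda$ is large enough, depending only on $c_1$. For each rational $\varepsilon\in(0,1/2]$ there is a base model, with horizon (17) and $K=\lfloor c_1\Lambda/L\rfloor$, that satisfies A1, (12) and*
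$$e_0^N\le36/N+64c_1\varepsilon^2\,\mathbf 1\{\sigma_->0\}.$$

*Proof.* Take $\sigma=\lfloor\sigma_+\rfloor-1\ge\sigma_+/2$ and $\upsilon=\min(1/2,K/\sigma)$. Then $\lambda=\min(\sigma/(4K),1/2)$ and $K\lambda\ge1$. The last coefficient in (10) lies in $[\sigma_-,2]$, so A1 holds. Since $K\le\Lambda/320$, we have $N\lambda\ge\max(160K,\sqrt N)$.

For $t<L$, let $w=1$. At time $L$, let $w=0$ if $b=-1$, and let $w\sim\mathrm{Bernoulli}(\gamma)$ if $b=1$, where $\gamma=1/(K\lambda)$. Then $\alpha_t=0$ for $t<L$, and
$$\alpha_L=\frac\gamma2+\frac{\gamma^2}{2(2-\gamma)}\le\gamma.$$
Under the posterior, every flag and the last bit equal 1. Therefore
$$\phi_{0|L}(b)=\Big(\frac\lambda{\lambda+\rho}\Big)^L\ge1-\delta,\qquad\delta=\frac{L\rho}\lambda=\frac{2KL\sigma_-}\sigma\le4c_1.$$
This proves (12).

Apply Proposition 6 with $\ell=L$. On $\mathcal G$, the number of particles with $g_L=1$ is conditionally binomial, with mean at least $N/(7K)$. It is below $N/(14K)$ with probability at most $\exp(-N/(56K))$. This is at most $1/N$ for large $N$. Indeed, either $K\le N^{3/4}$, or $L\ge\frac12\log_2N$ and so $K\le N/(160\log_2N)$.

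Outside an event in $\mathcal H$ of probability at most $2/N$, we thus have $u_L\le14K/N$. There $Ku_L\le\Lambda^2/N\le2^{L-1}$, and hence $u_0\le32/N$.

Outside the same event, a backward path starts with bit 1. Given $\mathcal H$, it follows the transition probabilities (15), so it switches to bit $-1$ with probability at most $7\rho/(2\lambda)$ per step. Thus $\mathbb E[1-\hat\phi_{0|L}(b)\mid\mathcal H]\le7\delta$. Since $(x-y)^2\le2(1-x)+2(1-y)$ on $[-1,1]^2$, (14) gives
$$e_0^N\le34/N+\varepsilon^2(16\delta+8/N)\le36/N+16\delta\varepsilon^2.\qquad∎$$

**Theorem 9.** *There are universal constants $c>0$ and $N_0$ with the following property. For all $M\ge N\ge N_0$, there is a finite family of finite-state models of horizon $1+\lceil\log_2N\rceil$ such that:*

1. *on each of them, FFBSm with $N$ particles has $e_0^N\le36/N$;*
2. *every black-box smoother whose cost is at most $M$ on each of them satisfies, on at least one,*
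$$\mathbb E\big(\tilde\phi_0-\phi_{0|T}(h_0)\big)^2\ge\frac{cN}{M\log N}.$$

*Proof.* Use Proposition 8 with $\sigma_-=0$, $\sigma_+=N$ and $c_1=1/320$, so that $\Lambda=N$. Choose a rational $\varepsilon$ with $K/(2000M)\le\varepsilon^2\le K/(1000M)$, and apply Proposition 5. ∎

**Theorem 10.** *For each $C\ge1$ there are $c>0$ and $\Lambda_0$ with the following property. Let $\sigma_-\le1/2$, $\sigma_+\ge5$, $\Lambda\ge\Lambda_0$ and $T\ge L$, where $L$ is given by (17). Every black-box smoother that is $C$-accurate on all models satisfying A1 has, on one of them, cost at least*
$$c\,(T+1)N\Lambda/L^2.$$

*Proof.* Take $c_1=1/(16000C)$ in Proposition 8. Choose a rational $\varepsilon\le1/2$ as in Lemma 7, which is possible because $N\ge\Lambda_0$. Then (16) holds, and Lemma 7 applies. ∎

In particular, for $N\ge(\sigma_+/\sigma_-)^2$ we have $\Lambda=\sigma_+/\sigma_-$ and $L=1$. Under the conditions of Theorem 10, the factor $\sigma_+/\sigma_-$ in the cost bound of Douc et al. is then optimal up to a constant among all black-box smoothers.

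### 7.2. Stable filters

The rare mark used above is excluded by A2. In the second choice of parameters, the bit instead has a weak effect on many successive likelihoods.

**Theorem 11.** *For each $C\ge1$ there are $c>0$ and $\Lambda_0$ with the following property. Let $R\ge6$, $\Lambda_*\ge\Lambda_0$, $\sigma_-\Lambda_*\le1$ and $N\ge\Lambda_*^2$. Every black-box smoother that is $C$-accurate on all models satisfying A1 and A2 has, on one of them, cost at least*
$$c\,(T+1)N\Lambda_*.$$

*Proof.* Let $k=\lfloor\Lambda_*/100\rfloor$, $K=k^2$ and $L=2k$. Take $\upsilon=1$ and $\sigma=2K(1-\sigma_-)$. Then $\lambda=1-\sigma_-$, $\rho=\sigma_-$, and A1 holds. Choose $\varepsilon$ as in Lemma 7.

Let the marks take values in $\{1,2\}$, with
$$\pi_t^+(2)=\frac12,\qquad\pi_t^-(2)=\frac12-a,\qquad a=\frac3{2(L+1)}.$$
Then $\bar w_t^+/\bar w_t^-=1+1/L$, and $\alpha_t=a^2/(1-a^2)\le1/K$. The product of the mean marks varies by a factor at most $(1+1/L)^L\le\mathrm e$ over all sequences of bits. So A2 holds with $R=2\mathrm e<6$.

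For the same reason, the posterior probability that some state fails to inherit is at most $\mathrm eL\sigma_-\le\mathrm e/50$. Given that all states inherit, the posterior odds of $b=1$ are $(1+1/L)^L\ge2$. Hence
$$\phi_{0|L}(b)\ge\frac13-\frac43\cdot\frac{\mathrm e}{50}\ge\frac14,$$
and (12) holds.

For large $k$, Proposition 6 applies with $\ell=1+\lceil\log_2K\rceil\le L$. Since $u_\ell\le1$, it gives $\mathbb Eu_0\le33/N$. The first bound in (3), applied to the test function $b$, gives
$$\mathbb E\big(\hat\phi_{0|L}(b)-\phi_{0|L}(b)\big)^2=O(L/N)=O(N^{-1/2}).$$
By (14), condition (16) holds once $\Lambda_0$ is large. Lemma 7 completes the proof, because $K/L=k/2$. ∎

Taking $\sigma_-=0$, $\sigma_+=N$ and $T+1=\lfloor\sqrt N\rfloor$ in Theorems 3 and 11 gives a class of stable models on which matching FFBSm costs order $N^{3/2}$ queries per time step.

## Appendix A. Technical results

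**Lemma 12.** *Assume A2 and $n\ge(T+1)^2$, and let $\mathbb P^*$ be as in the proof of Proposition 2. For every $\mathcal F_T$-measurable $Z$ with values in $[0,a]$,*
$$\mathbb EZ\le2\,\mathbb E^*Z+C_Ra/n,\qquad\mathbb E^*Z\le2\,\mathbb EZ+C_Ra/n.$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $d_t$ is an average of $n$ i.i.d. variables in $[1/R,R]$ with mean 1. So
$$\mathbb E[(d_t-1)^4\mid\mathcal F_{t-1}]\le C_R/n^2,\qquad\mathbb E[d_t^4\mid\mathcal F_{t-1}]\le1+C_R/n.$$
The martingale $U_t=d_0\cdots d_t$, with $U_{-1}=1$, therefore satisfies $\|U_t\|_4\le C_R$. By the Burkholder and Minkowski inequalities,
$$\|U_T-1\|_4^2\le C_R\sum_t\|U_{t-1}(d_t-1)\|_4^2\le C_R(T+1)/n.$$
On the event $|U_T-1|>1/2$ we have $1+U_T\le40(U_T-1)^4$. This event thus has probability at most $C_R(T+1)^2/n^2\le C_R/n$ under both measures. On its complement, $1/2\le U_T\le2$. ∎

**Lemma 13.** *Let $U_1,U_2,\dots$ be i.i.d. uniform on $\{1,\dots,K\}$. Consider a procedure that uses independent randomness and makes at most $M$ adaptive tests "is $U_i=U_j$?" with $i\ne j$. The mean number of indices that take part in a positive test is at most $8M/K$.*

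*Proof.* At most $4M/K$ indices take part in $K/2$ tests or more.

Suppose that $i$ is about to be tested, and has so far taken part in fewer than $K/2$ tests, all negative. Given the past and all the other variables, $U_i$ is uniform on a set of more than $K/2$ values. The test is therefore positive with probability at most $2/K$. Each test involves two indices, so on average at most $4M/K$ indices have their first positive test in this way. Adding the two bounds proves the lemma. ∎
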